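# Virtual dampers and collisions in port-Hamiltonian formation tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the virtual dampers of port-Hamiltonian (pH) formation control are harmless. The agents are point masses in $\mathbb R^d$, $d\ge2$, with positive definite friction, coupled by springs and constant dampers on displacements, distances, bearings and planar angles. In the plane, the initial states leading to a collision have measure zero if and only if all bearing and angle dampers vanish. The same holds for $d\ge3$ when nonzero bearing dampers have rank at least $d-1$. For infinitesimally rigid bearing formations, removing the dampers or scaling them by the squared edge lengths makes bearings and velocities converge from almost every initial state, with no assumption on collisions. Under a trace condition on the damping, almost every solution also keeps its distances bounded away from zero, and both conclusions extend to a law that needs no ranges. Finally, for bearing and angle constraints without dampers and with friction proportional to mass, a conservation law determines the size at which the formation is attained.

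## 1 INTRODUCTION

Bearings and angles specify a geometric shape without specifying its size. They are undefined when two neighbors coincide, and the usual bearing and angle potentials stay bounded near such configurations. A decreasing Hamiltonian therefore does not keep the closed-loop system inside its domain.

The literature handles this difficulty in several ways. Sufficient conditions for collision avoidance are obtained by restricting the initial error [2], [3]. Additional range-dependent terms are used in [4], and a barrier Hamiltonian for distance-based pH formations is used in [5]. Most often, collisions are excluded by hypothesis. Song, Liu and Feng [6, Assumption 2 and Remark 1] describe a positive lower bound on the edge lengths as a standard assumption, and explain that global and almost global claims are understood relative to it. This leaves open how many initial states the assumption discards.

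In the pH framework of Li, Sun, van der Schaft and Scherpen [1], each constraint carries a virtual spring and a virtual damper. The spring sets the shape, and the damper is meant to improve the transient. For bearings, [1, Theorem 3] asserts convergence from all initial states except those with reversed bearings. We ask whether adding a damper, which only removes energy, can destroy almost global convergence.

It can. A bearing damper resists the rotation of the line of sight and offers no resistance along it, so it turns near misses into hits. This is the principle of proportional navigation in missile guidance [7]. The contributions are the following.

- For any combination of the constraints of [1], collisions have measure zero exactly when all bearing and angle dampers vanish, under a rank condition that is automatic in the plane (Theorem 1). In particular, [1, Theorem 3] fails on an open set for positive definite dampers. Open sets of collisions also occur for the double-integrator law of [3] (Remark 2).
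- For bearing and angle formations with friction proportional to mass, we obtain an exact balance for the final size. Without dampers, it involves only the initial state (Theorem 2).
- For every infinitesimally bearing rigid target, two leaderless second-order laws converge almost globally, and the absence of collisions is a conclusion (Theorems 3 and 4). A trace condition on the damping is used for the second law, and for uniform separation under the first. The second law is that of Zhao and Zelazo [2], whose theorem concerns single integrators.

Several tools come from mechanics. Volume arguments against collisions are due to Saari [8]; see also [9], [10]. We also use the classical virial identity, McGehee's blow-up [11], and the monotonicity of the radial velocity in potentials of degree zero, as in [12].

Section 2 fixes the model. Section 3 treats collisions, and Section 4 treats size and convergence. Section 5 works out an example, and Section 6 concludes.

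## 2 PRELIMINARIES

### 2.1 The closed-loop pH system

Consider $N\ge2$ agents in $\mathbb R^d$, $d\ge2$, with masses $m_i>0$, and let $M=\operatorname{diag}(m_i)\otimes I_d$. We work in the frame moving with the desired velocity, so that $v=\dot q=M^{-1}p$ is the velocity error. The friction matrix $D$, which is $D^r+D^t$ in [1], is constant, symmetric and positive definite. We put $\gamma=\lambda_{\min}(M^{-1}D)$, $T=\mathbf 1_N\otimes I_d$ and $\|\xi\|_M^2=\xi^TM\xi$. The letters $c,C$ denote positive constants that may change from line to line.

For each of the $E$ edges $j=(i,k)$ of an undirected graph, let
$$z_j=B_j^Tq=q_i-q_k,\qquad r_j=\|z_j\|,\qquad s_j=z_j/r_j,\qquad P_j=I_d-s_js_j^T .$$
Stars denote desired values. Each constraint $l$ has an error $e_l(q)$ of one of the forms
$$z_j-z_j^*,\qquad (r_j^2-r_j^{*2})/\sqrt2,\qquad s_j-s_j^*,\qquad \pm s_j^Ts_{j'}-\cos\theta^* .$$
The last describes the angle between two adjacent edges and, as in [1], is used only for $d=2$. With $J_l=\partial e_l/\partial q$ and constant symmetric dampers $K_l\ge0$, the closed loop of [1] is
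$$\dot q=v,\qquad \dot p=-Dv+F, \tag{1}$$
$$F=-\sum_lJ_l^T(e_l+K_l\dot e_l). \tag{2}$$
For $V=\frac12\sum_l\|e_l\|^2$ and $H=\frac12\|v\|_M^2+V$, we have
$$\dot H=-v^TDv-\sum_l\dot e_l^TK_l\dot e_l. \tag{3}$$

The state space is $\mathcal X=\mathcal Q\times\mathbb R^{Nd}$, where $\mathcal Q$ consists of the configurations with pairwise distinct positions. A maximal solution on $[0,t^*)$ is *complete* if $t^*=\infty$, and *collides* otherwise. For all laws below, $v$ is bounded on bounded time intervals. A colliding solution therefore has a limit configuration in which two agents coincide. We do not continue solutions beyond $t^*$.

### 2.2 Bearing laws and polar coordinates

Write $q=Tq_c+\rho u$, where $q_c$ is the center of mass, $\rho>0$, and
$$u\in\Sigma=\{u: T^TMu=0,\ \|u\|_M=1\}.$$
We call $\rho$ the size and $u$ the shape. With $v_c=\dot q_c$, the decomposition $v=Tv_c+\dot\rho u+\rho\dot u$ is $M$-orthogonal.

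A *rigid bearing formation* has one bearing constraint per edge, no other constraints, and an infinitesimally bearing rigid target $q^*\in\Sigma\cap\mathcal Q$. The last condition means [2] that $R=\frac{\partial s}{\partial q}(q^*)$ has kernel $\mathcal K=\operatorname{im}T+\operatorname{span}q^*$. Equivalently, $P_j^*B_j^T\xi=0$ for all $j$ only if $\xi\in\mathcal K$. Since $\|P_j^*B_j^Tu\|=\|B_j^Tu\|\,\|P_js_j^*\|$, we obtain the following property.

**(R)** If $P_js_j^*\to0$ for all $j$ along a sequence of shapes, then its only possible accumulation points are $\pm q^*$.

Besides (2), we consider two laws for such formations. Replacing $K_j$ by $r_j^2K_j$ gives
$$F=\sum_jB_jP_j\Big(\frac{s_j^*}{r_j}-K_jP_j\dot z_j\Big)=-\nabla V(q)-G(q)v, \tag{4}$$
where $G=\sum_jB_jP_jK_jP_jB_j^T$. Identity (3) holds with the same replacement, and (4) coincides with (2) when all $K_j=0$. Applying the bearing-only law of [2] as a force gives
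$$F=\sum_jB_jP_js_j^*. \tag{5}$$

The forces (4) and (5) satisfy
$$T^TF=0,\qquad q^TF=0. \tag{6}$$
So does (2) when all constraints are bearings or angles, since then $J_lT=0$ and $J_lq=0$. Under (6), differentiating $\dot\rho=u^TMv$ gives
$$\ddot\rho=\rho\|\dot u\|_M^2-u^TDv. \tag{7}$$

### 2.3 Null sets of initial states

The first lemma is a version of the volume argument in [8]–[10].

**Lemma 1.** *Let $F$ be smooth on $\mathcal X$. Suppose that for every compact $A\subset\mathcal X$ and every $\bar t>0$, the velocity and the divergence of (1) are uniformly bounded along the solutions from $A$ for $t<\min(\bar t,t^*)$. Then almost every solution is complete.*

*Proof.* Fix $\varepsilon>0$ and consider a solution from $A$ with $t^*\le\bar t$. At the last multiple of $\varepsilon$ before $t^*$, its state lies in a fixed bounded set and two agents are within distance $C\varepsilon$. Such states have volume at most $C\varepsilon^d$. By Liouville's formula, the Jacobian determinant of the flow along these solutions is at least $e^{-C\bar t}$. Their initial states thus have volume at most $(1+\bar t/\varepsilon)e^{C\bar t}C\varepsilon^d$, which tends to zero with $\varepsilon$ since $d\ge2$. Countably many pairs $(A,\bar t)$ cover all colliding solutions. $\square$

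**Lemma 2.** *Let $Z$ be a set of equilibria of a smooth vector field, each having an eigenvalue with positive real part. The points whose orbits converge to a point of $Z$ form a null set.*

*Proof.* We apply the center-stable manifold theorem [13, Theorem III.7] to the time-one map. Each point of $Z$ has a neighborhood such that all forward orbits contained in it start in a $C^1$ disk of positive codimension. Countably many such neighborhoods cover $Z$. An orbit converging to a point of $Z$ meets one of the corresponding disks at an integer time. The flow maps are local diffeomorphisms, so the preimages of these disks are null. $\square$

## 3 COLLISIONS

### 3.1 Formations with heterogeneous constraints

An approaching pair normally misses because of the centrifugal term $r_j\|\dot s_j\|^2$ in $\ddot r_j$. A damper bounds $\int\|\dot s_j\|^2dt$, and the next lemma shows that the centrifugal term is then too weak.

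**Lemma 3.** *For all $C,t_1,w>0$ there is $\varepsilon>0$ with the following property. Let $r:[0,t^*)\to(0,\infty)$ be $C^2$, with $r(0)<\varepsilon$ and $\dot r(0)<-w$. Suppose that on $[0,\min(t_1,t^*))$,*
$$\ddot r=rf+g,\qquad f\ge0,\qquad \int f\le C,\qquad \int g^2\le C.$$
*Then $t^*<t_1$.*

*Proof.* Choose $\varepsilon$ so that $t_2=2\varepsilon/w<t_1$ and $C\varepsilon+\sqrt{Ct_2}<w/2$. As long as $t\le t_2$ and $r$ has been decreasing, integration gives $\dot r<-w+C\varepsilon+\sqrt{Ct_2}<-w/2$. This bound therefore persists on $[0,t_2]\cap[0,t^*)$. If $t^*>t_2$, it would give $r(t_2)<0$. $\square$

We can now characterize the dampers for which collisions are exceptional.

**Theorem 1.** *Consider (1), (2) with any set of constraints. Assume that every nonzero bearing damper has rank at least $d-1$, which is automatic for $d=2$.*

*(i) If all bearing and angle dampers vanish, almost every solution is complete.*

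*(ii) Otherwise, for every $\eta\in(0,1)$ there is a nonempty open set of initial states with $\|v\|<\eta$ from which two neighbors collide.*

*Proof.* (i) The velocity is bounded by (3). The divergence is $-\operatorname{tr}\big(M^{-1}(D+\sum_lJ_l^TK_lJ_l)\big)$. Only displacements and distances contribute to the sum, so it is a polynomial in $q$, and Lemma 1 applies.

(ii) Let $l$ be a bearing or angle constraint with $K_l\ne0$, and let $j=(i,k)$ be an edge occurring in it. We drop the index $j$ from $r,s,P$. Fix a configuration $q^0$ whose only coincidence is $q_i^0=q_k^0$. Every error can be written as $e_m=\hat e_m(q,s)$, where $\hat e_m$ is smooth for $q$ near $q^0$ and $s\in\mathbb R^d$.

There are a unit vector $s^0$ and $\delta>0$ such that, on
$$U=\{\|q-q^0\|\le2\delta,\ \|s-s^0\|\le2\delta\},$$
all other pairs are separated and
$$\|\dot s\|^2\le C\big(\dot e_l^TK_l\dot e_l+\|v\|^2\big). \tag{8}$$
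For a bearing, let $s^0$ span $\ker K_l$ if this kernel is nontrivial, and let it be arbitrary otherwise. Then $K_l$ is uniformly positive definite on $s^\perp$ for $s$ near $s^0$, and $\dot s\in s^\perp$. For an angle with second edge $j'$, take $s^0\perp s_{j'}(q^0)$. Since $d=2$, we have $|\dot s^Ts_{j'}|\ge\|\dot s\|/2$ on $U$, while $\|\dot s_{j'}\|\le C\|v\|$. This proves (8).

Consider all initial states with
$$\|q-q^0\|<\delta,\qquad\|s-s^0\|<\delta,\qquad\|v\|<\eta. \tag{9}$$
Their energies are uniformly bounded. By (3), so are $\|v(t)\|$ and $\int\sum_m\dot e_m^TK_m\dot e_m\,dt$. While the solution stays in $U$ and $t\le1$, (8) gives $\int_0^t\|\dot s\|^2\le C$. Hence $q$ moves by at most $Ct$ and $s$ by at most $C\sqrt t$. There is therefore $t_1\in(0,1]$, independent of the initial state, such that the solution stays in $U$ on $[0,\min(t_1,t^*))$.

The length of the edge satisfies
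$$\ddot r=r\|\dot s\|^2+g,\qquad g=s^TB_j^TM^{-1}(F-Dv), \tag{10}$$
and the Jacobians in $F$ are
$$J_m^T=(\partial_q\hat e_m)^T+r^{-1}B_jP(\partial_s\hat e_m)^T.$$
Since $B_j^TM^{-1}B_j$ is a multiple of the identity and $s^TP=0$, the singular second term does not contribute to $g$. It follows that $|g|\le C(1+\sum_m\|K_m\dot e_m\|)$, and thus $\int g^2\le C$ on this interval.

Apply Lemma 3 with $w=\eta/2$. All states satisfying (9), $r<\varepsilon$ and $\dot r<-w$ collide before leaving $U$, so the colliding pair is $(i,k)$. These states form a nonempty open set. $\square$

### 3.2 Bearing-based formation

For bearings, collisions occur robustly even without initial velocity error, with arbitrarily small energy, or from arbitrarily large distances. We say that a solution *collapses* if $t^*<\infty$ and $\rho\to0$.

**Proposition 1.** *Consider a rigid bearing formation under (2).*

*(i) If $N\ge3$ and some $K_j$ is positive definite, there is a nonempty open set of configurations from which the solution with $v(0)=0$ collides.*

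*(ii) If all $K_j$ are positive definite, every set $\{H<h\}$, $h>0$, contains a nonempty open set of states that collapse.*

*(iii) If all $K_j$ are positive definite and $D=\gamma M$, then for all $a>0$ and $\lambda>\gamma$, the state $q=aq^*$, $v=-\lambda aq^*$ has a neighborhood of states that collapse.*

*Proof.* (i) Let $j=(i,k)$, and let $V_0$ be the potential of the other edges. Put $b(q)=-B_j^TM^{-1}\nabla V_0(q)$. We index bearings by ordered pairs of agents and write $a_{in}\in\{0,1\}$ for adjacency. When $q_i=q_k$,
$$b=\sum_{n\ne i,k}\frac{P_{in}b_n}{r_{in}},\qquad b_n=\frac{a_{in}s_{in}^*}{m_i}-\frac{a_{kn}s_{kn}^*}{m_k}.$$
If all $b_n$ vanished, all neighbors of $i$ in the target would lie on the line through $q_i^*$ and $q_k^*$. Moving $i$ alone along this line would give a vector of $\ker R$ outside $\mathcal K$, because $N\ge3$. Hence some $b_n\ne0$. Placing that agent close to $q_i$, in a direction not parallel to $b_n$, gives a configuration $q^0$ as in Theorem 1 with $b(q^0)\ne0$.

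Repeat that proof with $s^0=-b(q^0)/\|b(q^0)\|$ and $v(0)=0$. In (10) we now have $g=s^Tb(q)+O(\|v\|)$. By (3), the kinetic energy is at most the oscillation of $V$ on $U$, which tends to zero with $\delta$. Fix $\delta$ so small that $g\le-c$ while the solution stays in $U$.

If $r(0)<\varepsilon$, then as long as $r\le2\varepsilon$ and $t<\min(t_1,t^*)$,
$$r(t)\le\varepsilon+2C\varepsilon t-ct^2/2.$$
For small $\varepsilon$, the right side is always below $2\varepsilon$ and is negative at $t_1/2$. Thus $t^*\le t_1/2$.

(ii) The matrix $R$ is injective on the tangent space of $\Sigma$ at $q^*$. Hence $\|\dot u\|\le C\|\dot s\|$ on a ball $\|u-q^*\|\le2\delta$ contained in $\mathcal Q$, where $s$ now stacks all bearings. If initially $H<h$ and $\|u-q^*\|<\delta$, then (3) bounds $v$ and $\int\|\dot u\|^2$ while $u$ stays in this ball. As before, it stays there on $[0,\min(t_1,t^*))$ for a uniform $t_1$.

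Apply Lemma 3 to (7). For all $h,w>0$ there is $\varepsilon>0$ such that every state in the open set
$$O_{h,w}=\{H<h,\ \|u-q^*\|<\delta,\ \rho<\varepsilon,\ \dot\rho<-w\}$$
collides before $t_1$. Its shape remains in a compact subset of $\mathcal Q$, so it collapses. The set is nonempty when $w^2<2h$.

(iii) The solution from the given state has $u\equiv q^*$, $F\equiv0$ and $\dot\rho+\gamma\rho\equiv-a(\lambda-\gamma)$. It reaches $\rho=0$ with nonzero speed, so it enters some $O_{h,w}$. By continuous dependence, so do all nearby solutions. $\square$

**Remark 1.** The proof of [1, Theorem 3] applies LaSalle's principle without establishing that solutions remain in a compact subset of $\mathcal X$. Proposition 1(ii) shows that no bound on the bearing and velocity errors alone guarantees convergence. It does not contradict local stability near a target of fixed positive size.

**Remark 2.** Open sets of collisions also occur for the law of [3], in which the leaders have a common constant velocity and each follower obeys
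$$\ddot q_i=-\sum_na_{in}\big(k_p(s_{in}-s_{in}^*)+k_v\dot s_{in}\big),\qquad k_p,k_v>0.$$
Indeed, $\dot q_i+k_v\sum_na_{in}s_{in}$ has a bounded derivative, so bounded initial velocities remain uniformly bounded for $t\le1$. Take an edge $(i,k)$ with $i$ a follower, and start near a configuration whose only coincidence is $q_i=q_k$. The other pairs remain separated for a uniform time. During this time $\ddot z=-\kappa\dot s+f$, where $\kappa\in\{k_v,2k_v\}$ and $\|f\|\le C$.

The function $\psi=\dot r+\|\dot z\|^2/(2\kappa)$, which describes the capture circle of true proportional navigation [7], satisfies $\dot\psi=(s+\dot z/\kappa)^Tf\le C$. For $\dot z(0)$ near $-\kappa s(0)$ we have $\psi(0)<-\kappa/4$. Hence $\dot r\le\psi\le-\kappa/4+Ct$, and the pair collides whenever $r(0)$ is small enough.

## 4 SIZE AND CONVERGENCE

### 4.1 Size of bearing and angle formations

A complete solution might still grow without bound or shrink to a point, since $V$ does not depend on the size. To control the size, assume (6). Then
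$$q_D=(T^TDT)^{-1}T^T(p+Dq)$$
is constant. Define $x=q-Tq_D$ and $W=x^Tp+\frac12x^TDx$. Since $x^TF=0$,
$$T^T(p+Dx)=0,\qquad \dot W=\|v\|_M^2,\qquad W\ge\tfrac14x^TDx-p^TD^{-1}p. \tag{11}$$
Let $S(q)=\min_{y\in\mathbb R^d}(q-Ty)^TD(q-Ty)$. This quadratic form is comparable to $\rho^2$, and equals $\gamma\rho^2$ when $D=\gamma M$.

**Lemma 4.** *Let $F$ be smooth on $\mathcal X$ and satisfy (6). Consider the complete solutions with $v\in L^2\cap L^\infty$.*

*(i) Along each of them, $q$ is bounded, $W$ has a limit $W_\infty$, and $S(q)\to2W_\infty$.*

*(ii) Suppose that the divergence of (1) is at least $-\Delta$ on $\mathcal X$, where*
$$0\le\Delta<(2N-1)d\gamma. \tag{12}$$
*Then those with $W_\infty=0$ start in a null set.*

*Proof.* (i) By (11), $W$ converges and $x$ is bounded. Let $t'$ minimize $\|v\|$ on $[t,t+1]$. As $t\to\infty$, we have $v(t')\to0$ and $x(t)-x(t')\to0$. Evaluating at $t'$ gives $x^TDx\to2W_\infty$ and $T^TDx\to0$, and the same limits then hold at $t$. These imply $S(q)\to2W_\infty$.

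(ii) If $W_\infty=0$, then $x\to0$ and $W\le0$. Completing the square and using $D\ge\gamma M$ gives
$$-W\le\tfrac12p^TD^{-1}p\le\frac{\dot W}{2\gamma}.$$
Consequently,
$$\int_t^\infty\|v\|_M^2=-W(t)\le|W(0)|e^{-2\gamma t}.$$

Let $A$ be the Borel set of these initial states within a fixed ball. All constants below are uniform on $A$. Summing the Cauchy–Schwarz inequality over unit intervals gives $\|x(t)\|\le Ce^{-\gamma t}$. By Chebyshev's inequality, each solution from $A$ spends at least half of the interval $[\nu,\nu+1]$ in
$$U_\nu=\{\|q_D\|\le C,\ \|x\|+\|p\|\le Ce^{-\gamma\nu}\}.$$
The map $(q,p)\mapsto(q_D,(x,p))$ is a linear isomorphism onto the product of $\mathbb R^d$ and the subspace $T^T(p+Dx)=0$, which has dimension $(2N-1)d$. Fubini's theorem and Liouville's formula therefore yield
$$\tfrac12\operatorname{vol}A\le e^{\Delta(\nu+1)}\operatorname{vol}U_\nu\le Ce^{(\Delta-(2N-1)d\gamma)\nu}.$$
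Letting $\nu\to\infty$ gives $\operatorname{vol}A=0$. $\square$

For (5), and for (2) without dampers, we take $\Delta=\operatorname{tr}(M^{-1}D)$. Then (12) holds whenever $D=\gamma M$, however small $\gamma>0$ is. For (4) we take
$$\Delta=\operatorname{tr}(M^{-1}D)+\sum_{j=(i,k)}\Big(\frac1{m_i}+\frac1{m_k}\Big)\operatorname{tr}K_j .$$
In each case, (12) can be enforced by adding a large multiple of $M$ to the velocity feedback gain.

When friction is proportional to mass, $\gamma W$ gains exactly the energy that friction removes. This leads to the following theorem.

**Theorem 2.** *Consider (2) with only bearing and angle constraints, or (4), and let $D=\gamma M$. Along every complete solution with $V\to0$, the size converges to a limit $\rho_\infty$ given by*
$$\rho_\infty^2=\sum_im_i\Big\|q_i-q_c+\frac{v_i-v_c}{\gamma}\Big\|^2_{t=0}+\frac2{\gamma^2}\big(V(q(0))-\Lambda\big), \tag{13}$$
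*where $\Lambda\ge0$ is the total energy absorbed by the dampers. If the agents start with a common velocity, then*
$$\rho(0)^2\le\rho_\infty^2\le\rho(0)^2+2V(q(0))/\gamma^2, \tag{14}$$
*with equality on the right when there are no dampers.*

*Proof.* By (3) and (11), the function
$$\Gamma=H+\gamma W=\tfrac12\|v+\gamma x\|_M^2+V$$
decreases at exactly the rate at which the dampers absorb energy. Since $v\in L^2$ and $V\to0$, the monotone function $H$ tends to zero. Lemma 4(i) shows that $\rho$ converges and that $\Gamma\to\gamma^2\rho_\infty^2/2$. As $q_D=q_c+v_c/\gamma$, this gives (13).

Moreover, $\dot v_c=-\gamma v_c$. Hence the nonnegative function $H-\frac12\|Tv_c\|_M^2$ decreases at least at the rate of absorption. For a common initial velocity, this gives $\Lambda\le V(q(0))$, and (14) follows. $\square$

By comparison, the single-integrator law of [2] preserves the size. Here, without dampers, agents that start with a common velocity convert their whole initial shape error into expansion.

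### 4.2 Bearing-based formation with scaled dampers

We now show that (4) has the almost global property that (2) lacks. The proof uses the function $\sigma=q^{*T}(p+Dx)$, for which $\dot\sigma=q^{*T}F$.

**Theorem 3.** *Consider a rigid bearing formation under (4), with arbitrary masses, $D>0$ and $K_j\ge0$. For almost every initial state, the solution is complete and*
$$v\to0,\qquad s\to s^*,\qquad q\to Ty+aq^*$$
*for some $y\in\mathbb R^d$ and $a\ge0$. If (12) holds, then for almost every initial state also $a>0$ and $\inf_{t\ge0}\min_{i\ne k}\|q_i-q_k\|>0$.*

*Proof.* The divergence is bounded, so almost every solution is complete by (3) and Lemma 1. Fix a complete solution. By (3), $v\in L^2\cap L^\infty$, and by Lemma 4(i), $q$ and $\sigma$ are bounded.

*Step 1: the energy tends to $0$ or $2E$.* Since the $r_j$ are bounded above, Young's inequality gives
$$\dot\sigma=\sum_jr_j^*\Big(\frac{\|P_js_j^*\|^2}{r_j}-(P_js_j^*)^TK_jP_j\dot z_j\Big)\ge c\sum_j\|P_js_j^*\|^2-C\|v\|^2.$$
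Thus $\|v\|^2+\sum_j\|P_js_j^*\|^2$ is integrable, and tends to zero along some sequence $t_\nu\to\infty$. By (R), we may assume that $u(t_\nu)$ tends to $q^*$ or to $-q^*$. Accordingly, $H$ decreases to $V(q^*)=0$ or to $V(-q^*)=2E$. In the first case $v\to0$ and $s\to s^*$, and (R) gives $u\to q^*$.

*Step 2: in the second case, $(u,v)\to(-q^*,0)$.* By (6), $\dot v_c$ is bounded. Since $v_c\in L^2$, it follows that $v_c\to0$.

By (7), $\ddot\rho\ge-C$. If $|\dot\rho(t)|\ge\varepsilon$, then $|\dot\rho|\ge\varepsilon/2$ on an interval of length $\varepsilon/(2C)$ on one side of $t$. As $\dot\rho\in L^2$, we conclude that $\dot\rho\to0$. Integrating (7) now gives
$$\int_t^{t+1}\rho\|\dot u\|_M^2\to0. \tag{15}$$

Suppose that $u$ does not converge to $-q^*$. For some small $\delta$, there are then arbitrarily late intervals $I_\nu$ during which $u$ stays in the shell $\delta\le\|u+q^*\|_M\le2\delta$ and crosses it. This shell is a compact subset of $\Sigma\cap\mathcal Q$. By rigidity, $V$ attains its maximum $2E$ on $\Sigma\cap\mathcal Q$ only at $-q^*$, so $V\le2E-\eta$ on the shell for some $\eta>0$.

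Since $H\ge2E$, we have $\|v\|_M^2\ge2\eta$ on $I_\nu$, and hence $|I_\nu|\to0$. Because $v_c$ and $\dot\rho$ tend to zero, $\rho\|\dot u\|_M\ge\sqrt\eta$ on $I_\nu$ for large $\nu$. Therefore
$$\int_{I_\nu}\rho\|\dot u\|_M^2\ge\sqrt\eta\int_{I_\nu}\|\dot u\|_M\ge\delta\sqrt\eta,$$
which contradicts (15). Thus $u\to-q^*$, and $H-V\to0$ gives $v\to0$.

In both cases, $\rho^2=S(q)/S(u)$ converges by Lemma 4(i). Then $q_c$ converges too, because $q_D$ is constant.

*Step 3: the second case has measure zero.* The limit of $\rho$ may be zero, so we rescale time by $d\tau=dt/\rho$ as in [11]. Since $\rho$ is bounded, $\tau\to\infty$. Let $\Pi_u$ be the $M$-orthogonal projection onto the tangent space of $\Sigma$ at $u$. The equations become
$$\rho'=\rho\,u^TMv,\qquad u'=\Pi_uv,\qquad Mv'=-\nabla V(u)-\rho\,(D+G(u))v.$$
This vector field is smooth on $\mathbb R\times(\Sigma\cap\mathcal Q)\times\mathbb R^{Nd}$. By Step 2, the solution converges to an equilibrium $(\rho_0,-q^*,0)$ with $\rho_0\ge0$.

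Since $V(q)+V(-q)=2E$, the Hessian of $V$ at $-q^*$ is $-R^TR$. Consider the symmetric matrix
$$L(\lambda)=\lambda^2M+\lambda\rho_0\big(D+G(-q^*)\big)-R^TR.$$
It has a negative eigenvalue at $\lambda=0$ and is positive definite for large $\lambda$. Hence $L(\lambda)\xi=0$ for some $\lambda>0$ and $\xi\ne0$. As $R\,\Pi_{-q^*}=R$, the vector
$$\big(-\rho_0q^{*T}M\xi,\ \Pi_{-q^*}\xi,\ \lambda\xi\big)$$
is an eigenvector of the linearization with eigenvalue $\lambda$. This includes the case $\rho_0=0$.

By Lemma 2, the corresponding initial values of $(\rho,u,v)$ form a null set. Since $(q_c,\rho,u,v)$ are smooth coordinates on $\mathcal X$, so do the initial states.

Finally, under (12), Lemma 4(ii) gives $a>0$ almost everywhere. A complete solution whose configuration converges in $\mathcal Q$ has its distances bounded away from zero. $\square$

Theorems 1 and 3 together answer the question of the introduction.

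**Corollary 1.** *Consider a rigid bearing formation under the law (2) of [1], with each $K_j$ zero or of rank at least $d-1$. Almost every solution is complete and satisfies $(s,v)\to(s^*,0)$ if and only if all $K_j$ vanish.*

### 4.3 Bearing-only formation

The law (4) uses the ranges $r_j$. Under (5), each agent needs only the bearings of its neighbors and its own velocity error. The energy identity (3) is no longer available, but the two monotone functions $W$ and $\sigma$ replace it.

**Theorem 4.** *Consider a rigid bearing formation under (5), and assume that $\operatorname{tr}(M^{-1}D)<(2N-1)d\gamma$. For almost every initial state, the solution is complete, $v\to0$, and $q\to Ty+aq^*$ for some $y\in\mathbb R^d$ and $a>0$. In particular, $s\to s^*$ and all distances are bounded away from zero.*

*Proof.* The force is bounded, and
$$\frac d{dt}\|v\|_M^2\le-c\|v\|^2+C\|F\|^2. \tag{16}$$
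Hence $v$ is bounded, uniformly for bounded initial velocities. The divergence is constant, so almost every solution is complete by Lemma 1. Along a complete solution,
$$\dot\sigma=\sum_jr_j^*\|P_js_j^*\|^2\ge c\|F\|^2 .$$
Integrating (16) therefore gives
$$\int_0^t\|v\|^2\le C\big(1+\sigma(t)-\sigma(0)\big)\le C(1+\|x(t)\|).$$
Together with (11), this yields $c\|x\|^2-C\le W\le C(1+\|x\|)$. Thus $x$ is bounded, $v\in L^2$, and $\sigma$ increases to a finite limit $\sigma_\infty$.

The functions $v$ and $P_j^*z_j$ are square integrable and have bounded derivatives, so they tend to zero. Every accumulation point of $x$ therefore lies in $\mathcal K$ and satisfies $T^TDx=0$ and $q^{*T}Dx=\sigma_\infty$. Since $D>0$, these equations have exactly one solution in $\mathcal K$. It follows that $q\to Ty+aq^*$ for some $a\in\mathbb R$.

The case $a=0$ is null by Lemma 4(ii). For $a<0$, the limit is an equilibrium in $\mathcal X$ with linearization
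$$M\ddot\xi+D\dot\xi=A\xi,\qquad A=\sum_j\frac{B_jP_j^*B_j^T}{|a|\,r_j^*}.$$
The matrix $A$ is positive semidefinite and nonzero. As in Step 3 above, $\lambda^2M+\lambda D-A$ is singular for some $\lambda>0$. By Lemma 2, this case is null as well. $\square$

## 5 EXAMPLE

We evaluate the results on the bearing example of [1, Section 5], taking $D=I$. It has four unit masses, and its target is a square with one diagonal. The agents start with a common velocity at $(1,1)$, $(2,1)$, $(2,2)$ and $(3,2)$, so that $\rho(0)^2=3$. The five products $s_j^Ts_j^*$ are
$$-\tfrac1{\sqrt2},\quad\tfrac1{\sqrt2},\quad\tfrac1{\sqrt2},\quad\tfrac3{\sqrt{10}},\quad\tfrac1{\sqrt2},$$
which gives $V(q(0))=5-\sqrt2-3/\sqrt{10}$.

A square of side $\ell$ has $\rho^2=2\ell^2$. By Theorem 2, if the formation is attained from this state without dampers, its side is
$$\ell=\Big(\tfrac{13}2-\sqrt2-\tfrac3{\sqrt{10}}\Big)^{1/2}\approx2.034 .$$
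If it is attained with dampers, its side lies between $\sqrt{3/2}\approx1.225$ and this value.

Next, let the agents start in the desired square, of any size, with velocity errors $v_i=-2(q_i-q_c)$. With the dampers $K_j=I_2$ used in [1], all states in a neighborhood collapse in finite time by Proposition 1(iii). With $K_j=0$, almost all states in the same neighborhood avoid collision and converge to a desired square of positive size by Theorem 3.

## 6 CONCLUSIONS

In planar pH formations, a single constant damper on a bearing or an angle produces an open set of collisions, whereas collisions are null without such dampers. For rigid bearing formations in any dimension $d\ge2$, scaling the dampers by the squared edge lengths retains the energy inequality and gives almost global convergence of bearings and velocities. Under the trace condition (12), the usual uniform separation assumption holds for almost every initial state, both for this law and for the bearing-only law (5).

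Two questions remain open. We do not know whether (12) can be dropped, and we have not proved almost global convergence for angle constraints without dampers.
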